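# How Far Can Knowledge Graph Metrics Be Repaired When Facts Are Missing at Random?

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing facts distort the evaluation of knowledge graph completion. Yang, Lin and Zhang showed that mean reciprocal rank (MRR) then understates strong models and can order models wrongly, and they asked for a more fundamental remedy. We determine how much a change of metric can achieve in the worst case.

We assume that each fact is observed independently with a fixed probability $\alpha=1-\beta$, and that a query has between $1$ and $N$ answers. We allow every metric that averages scores in $[0,1]$ over test answers, provided the scores depend only on the positions of the query's test answers and vanish when these all move far down the list. The *inconsistency factor* of a metric is the largest ratio by which the true MRR of a losing model can exceed that of the winner.

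For MRR this factor is about $\beta N/\ln N$, and no function of the filtered rank does better. If $\alpha$ is only known to lie in a fixed interval $[\alpha_1,\alpha_2]$, the optimum over all metrics is $(1+o(1))\ln(\alpha_2/\alpha_1)\,N/(e\ln^2N)$. If $\alpha$ is known exactly, the highest score a metric can give a perfect model with $N$ answers per query, without ever overstating the true MRR in expectation, is $(e\pi+o(1))\sqrt{\alpha\ln N/(\beta N)}$. Also for known $\alpha$, the least inconsistency factor of a metric that gives this model at least $w\le 1/2$ is $\Theta(1+\sqrt{N/\ln(1/w)})$. All the matching metrics are explicit.

## 1 Introduction

A knowledge graph completion (KGC) model answers a query by ranking entities. Its evaluation uses an incomplete knowledge graph (KG), so true answers that are absent from the KG count as errors. Yang et al. (2022) identified two consequences. The first is **metric degradation**: reported scores grow very slowly with the strength of a model. The second is **metric inconsistency**: the weaker of two models may report the higher score. They proposed flatter functions of the rank as a partial remedy and left a fundamental solution open.

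An example shows the size of the problem. Suppose that each query has 100 answers and each answer is missing with probability one half. A perfect model then reports an MRR of 9.0%. A model that is perfect on half of the queries and useless on the rest has a true MRR of 50% and reports 4.5%. Section 6 constructs another model whose true MRR is only 7.6%, but whose test answers have exactly the same distribution of filtered ranks. MRR, Hits@K, log-MRR and $p$-MRR all declare a tie between these two.

A better metric must therefore use more than the filtered rank. In this paper, the score of a test answer may depend on the positions of all test answers of its query. We require that scores lie in $[0,1]$ and vanish when all the test answers are far down the list. Facts go missing independently, and queries have between $1$ and $N$ answers. We measure degradation by the *ceiling*, the score of a perfect model on queries with $N$ answers. Table 1 gives the resulting limits.

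**Table 1:** Worst-case limits for a fixed density $\alpha=1-\beta$ as $N\to\infty$. MRR attains the first row.

| Metrics | Density | Highest ceiling without overstating MRR | Least inconsistency factor |
|---|---|---|---|
| Ranking-based | known | $\sim\dfrac{\ln N}{\beta N}$ | $\sim\dfrac{\beta N}{\ln N}$ |
| All | in $[\alpha_1,\alpha_2]$ | $\Theta\Big(\dfrac{\ln N}{N}\Big)$ at each $\alpha<\alpha_2$ | $\sim\dfrac{\ln(\alpha_2/\alpha_1)}{e}\cdot\dfrac{N}{\ln^2N}$ |
| All | known | $\sim e\pi\sqrt{\dfrac{\alpha\ln N}{\beta N}}$ | $\Theta\Big(1+\sqrt{\dfrac{N}{\ln(1/w)}}\Big)$ at ceiling $w\le\frac12$ |

Our main contributions are the last two rows, where each entry has a lower bound and a matching construction. With an uncertain density, the inconsistency of MRR can be improved by exactly one logarithmic factor. With a known density, both defects can be reduced to their square roots at the same time, but bounded inconsistency forces an exponentially small ceiling. We also extend the known-density results to $p$-MRR.

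## 2 Background and related work

**KG evaluation.** The filtered protocol is due to Bordes et al. (2013), and Hoyt et al. (2022) give a general framework for rank-based metrics. Krichene and Rendle (2020) study the inconsistency caused by sampling negative candidates.

**Open-world assumption.** Yang et al. (2022) model a KGC system as a classifier that recognizes each answer with some probability and accepts no false entity. They derive a logarithmic law for its expected MRR. We keep their independent model of missing facts and allow arbitrary rankings. Moon et al. (2026) propose PROBE, which combines a tunable function of the rank with popularity weights, and show that it preserves open-world comparisons better than earlier metrics. Both works analyze particular families of metrics. We know of no earlier bound that holds for all the metrics considered here.

**Missing labels.** Schultheis and Babbar (2021) derive the unique unbiased estimator of a general multilabel loss when the missing rates are known, and observe that its variance can explode. The integral in Theorem 4.4 is this estimator for the reciprocal rank. Population recovery (De et al., 2017; Polyanskiy et al., 2017) concerns the number of noisy binary strings needed for additive estimation, with signed estimators allowed. Our question concerns multiplicative errors in the expectations of nonnegative scores.

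**Techniques.** We use several familiar tools: change of measure through Hölder's inequality (see Mironov, 2017), mixtures of likelihood ratios (Robbins, 1970), and truncated importance weights (Ionides, 2008). The extremal curve in Section 4.3 is the radial Kepler orbit, whose action-minimizing property is due to Gordon (1977). We prove every inequality about it that we need.

## 3 Open-world problem for general metrics

Fix a query and delete its training answers from the list returned by a model. A *ranking* is the set $x\subset\{1,2,\dots\}$ of positions held by the remaining true answers. We assume $1\le|x|\le N$ and place no limit on the number of entities. The perfect ranking with $N$ answers is $[N]=\{1,\dots,N\}$.

Each answer is independently a test answer with probability $\alpha\in(0,1)$, the *density*. Otherwise it is missing, which has probability $\beta=1-\alpha$. The evaluator sees only the set $y\subseteq x$ of positions of test answers.

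For a set $u$, write $r_u(i)=1+|[i-1]\setminus u|$. Then $r_y(i)$ is the usual filtered rank, and $r_x(i)$ is the filtered rank in the complete KG. Put
$$T(x)=\sum_{i\in x}\frac1{r_x(i)}.$$

**Definition 3.1 (Metric).** A *metric* is a function $S$ on sets of at most $N$ positions, not identically zero, such that $0\le S(y)\le|y|$ and $S(y)\to0$ as $\min y\to\infty$. It is *ranking-based* if $S(y)=\sum_{i\in y}g(r_y(i))$ for some function $g$.

Thus $S(y)$ is the total score of the test answers of one query. The function $S$ may be designed using $N$ and whatever is known about $\alpha$. It is not told $|x|$.

Let $R(x)=\mathbb E\,S(y)/\alpha$. A *benchmark* is a finite collection of queries. If a model produces rankings $x_q$ on it, then
$$\text{true MRR}=\frac{\sum_qT(x_q)}{\sum_q|x_q|},\qquad \text{reported value}=\frac{\sum_qR(x_q)}{\sum_q|x_q|}.$$
The reported value is the limit of the average score per test answer over many independent copies of the benchmark. More test queries therefore remove none of the effects below.

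**Definition 3.2 (Ceiling and Overstatement).** Put
$$\omega(S)=\frac{R([N])}{N},\qquad U(S)=\sup_x\frac{R(x)}{T(x)},\qquad L(S)=\inf_x\frac{R(x)}{T(x)}.$$
We call $\omega(S)$ the *ceiling* and $U(S)$ the *overstatement*. A metric is *conservative* if $U(S)\le1$.

**Definition 3.3 (Inconsistency Factor).** $I(S)$ is the supremum of $\text{true MRR}(A)/\text{true MRR}(B)$ over all benchmarks and all pairs of models such that $B$ reports at least as much as $A$.

We add a subscript $\alpha$ when several densities occur. Our question is:

> *How high can the ceiling of a conservative metric be, and how low can the inconsistency factor of any metric be?*

## 4 Theoretical limits on degradation and inconsistency

Proofs are collected in Appendix A.1. In asymptotic statements the densities are fixed, and implied constants may depend on them. We first reduce inconsistency to single queries.

**Lemma 4.1 (Formula for Inconsistency).** *Every metric satisfies $I(S)=U(S)/L(S)\ge U(S)/\omega(S)$, where division by zero gives $\infty$.*

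### 4.1 Ranking-based metrics

Let $H_N=\sum_{k\le N}1/k$. The ceiling of MRR is
$$M_N(\beta)=\frac1N\sum_{b=0}^{N-1}\mathbb E\frac1{1+\mathrm{Bin}(b,\beta)}=\frac1{\beta N}\sum_{k=1}^N\frac{1-(1-\beta)^k}{k}\le\frac{H_N}{\beta N}.$$
It equals $(\ln(\beta N)+\gamma+o(1))/(\beta N)$, where $\gamma$ is Euler's constant. Up to a shift of $N$ by one, this is Theorem 4.1 of Yang et al. (2022) for a perfect model.

**Theorem 4.1 (Optimality of MRR among Ranking-Based Metrics).** *For all $N$ and $\beta$, every ranking-based metric satisfies*
$$\omega(S)\le U(S)\,M_N(\beta),\qquad I(S)\ge 1/M_N(\beta).$$
*MRR has $U=1$ and attains equality in both.*

So no flatter function of the rank improves the worst-case guarantee for true MRR. From now on we consider all metrics.

### 4.2 Uncertain density

A perfect model on a sparser KG produces the same data as an imperfect model on a denser one. This gives the following inequality.

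**Lemma 4.2 (Comparison of Two Densities).** *If $\alpha'<\alpha$, every metric satisfies $\omega_{\alpha'}(S)\le U_\alpha(S)\,M_N(1-\alpha'/\alpha)$.*

In particular, a metric that is conservative at density $\alpha_2$ has ceiling $O(\ln N/N)$ at every fixed smaller density. MRR already has a ceiling of that order. Its inconsistency, however, can be improved.

**Theorem 4.2 (Optimal Inconsistency on an Interval).** *Let $0<\alpha_1<\alpha_2<1$ and $\Delta=\ln(\alpha_2/\alpha_1)$. For every metric and every integer $m\ge1$,*
$$\sup_{\alpha\in[\alpha_1,\alpha_2]}I_\alpha(S)\ge M_N\big(1-e^{-\Delta/m}\big)^{-m/(m+1)}.\tag{1}$$
*Moreover, as $N\to\infty$,*
$$\inf_S\ \sup_{\alpha\in[\alpha_1,\alpha_2]}I_\alpha(S)=(1+o(1))\,\frac{\Delta}{e}\cdot\frac{N}{\ln^2N}.$$

The matching metric multiplies the reciprocal of the unfiltered rank by, essentially, the $k$-th power of the observed precision above the answer, with $k\sim(\ln N)/\Delta$. It pays for its consistency with a ceiling below that of MRR. If nothing is known about the density, the gain disappears.

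**Corollary 4.1 (Completely Unknown Density).** *For every $N$, the minimum of $\sup_{0<\alpha<1}I_\alpha(S)$ over all metrics is $N/H_N$, and MRR attains it.*

### 4.3 Degradation with known density

For a desired ceiling $w\in(0,1]$, define
$$\kappa=\frac\alpha\beta,\qquad s=\ln\frac1{\alpha w},\qquad \mu=\sqrt{\frac{\kappa(2s+1)}{N}}.\tag{2}$$
The condition $\mu\to0$ says that $N\to\infty$ and $\ln(1/w)=o(N)$. Let $U^*(N,w)$ be the infimum of $U(S)$ over metrics with $\omega(S)\ge w$.

**Theorem 4.3 (Price of a High Ceiling).** *As $\mu\to0$,*
$$U^*(N,w)\ge(1-o(1))\,\frac{w}{e\pi\mu}.$$
*If also $w\to0$, then $U^*(N,w)=(1+o(1))\,w/(e\pi\mu)$.*

**Corollary 4.2 (Optimal Ceiling).** *As $N\to\infty$, the supremum of the ceilings of conservative metrics is*
$$(e\pi+o(1))\sqrt{\frac{\alpha\ln N}{\beta N}}.$$

The idea of the lower bound is to replace about $1/\mu$ answers of a perfect ranking by false entities. This reduces the true MRR to order $\mu$, but it reduces the reported value by at most a constant factor.

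The constant depends on where the false entities go. If their cumulative count follows a profile $\varphi$ on $[0,1]$, the relevant quantity is $\|\varphi'\|_2\int_0^11/\varphi$. The best profile is the cycloid
$$\tau=\frac{\vartheta-\sin\vartheta}{\pi},\qquad\varphi(\tau)=\frac{1-\cos\vartheta}{2},\qquad0\le\vartheta\le\pi,$$
for which this quantity is $\pi$. The factor $e$ comes from optimizing the number of false entities. The matching metric is a truncated likelihood ratio whose weights follow $\varphi'$.

### 4.4 Inconsistency with known density

The metric of Theorem 4.3 is tailored to the perfect model. The next one gives a guarantee for every ranking. It needs only the filtered rank $r$ of a test answer and the number $j$ of test answers above it.

**Theorem 4.4 (Clipped Metric).** *Let $N\ge1$, $0<w<1$ and $\lambda_0=\min\{1,\sqrt{\kappa\ln(1/w)/N}\}$. Give each test answer the score*
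$$\min\Big\{1,\ \frac{2w}{\lambda_0}\int_0^1(1-\lambda)^{r-1}(1+\lambda/\kappa)^j\,d\lambda\Big\}.$$
*Then $w\,T(x)\le R(x)\le(2w/\lambda_0)\,T(x)$ for every ranking $x$. In particular, $\omega(S)\ge w$ and $I(S)\le2/\lambda_0$.*

For example, at $\beta=1/2$ and $N=1000$, MRR has ceiling $0.0136$ and inconsistency factor $73.6$. The clipped metric with $w=0.1$ has ceiling at least $0.1$ and factor below $42$.

For $w=\frac13\sqrt{\kappa\ln N/N}$ and large $N$, we have $2w\le\lambda_0$, so the clipped metric is conservative. Its ceiling and its inconsistency factor then have the order of the square roots of those of MRR. The whole trade-off is optimal up to constants.

**Corollary 4.3 (Trade-off between Degradation and Inconsistency).** *Uniformly over $N\ge1$ and $0<w\le1/2$,*
$$\inf_{\omega(S)\ge w}I(S)=\Theta\Big(1+\sqrt{N/\ln(1/w)}\Big).$$

Thus a ceiling of $1/2$ costs inconsistency of order $\sqrt N$. A bounded inconsistency factor requires a ceiling of $e^{-\Omega(N)}$.

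## 5 Relationship between focus-on-top and the limits

Yang et al. (2022) attribute both defects to the weight that MRR puts on the top of the list. We can quantify this by changing the closed-world target to $p$-MRR, that is, by replacing $T$ with $T_p(x)=\sum_{i\in x}r_x(i)^{-p}$ in all definitions. With $\mathrm B$ the beta function, let
$$C_p=\frac2{2-p}\left(\frac{e\,\mathrm B(\frac1p+\frac12,\frac12)}{p^{3/2}\sqrt{2-p}}\right)^p,\qquad\text{so that } C_1=e\pi.$$

**Theorem 5.1 (Limits for $p$-MRR).** *Fix $0<p<1$ and a known density, and use the target $T_p$.*

1. *Among ranking-based metrics, $p$-MRR has the highest conservative ceiling, $(1+o(1))(\beta N)^{-p}/(1-p)$. It also has the least inconsistency factor, which is the reciprocal of its ceiling.*
2. *Theorem 4.3 holds with $C_p\mu^p$ in place of $e\pi\mu$. The supremum of conservative ceilings over all metrics is $(C_p+o(1))(p\kappa\ln N/N)^{p/2}$.*
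3. *For $0<w\le1/2$, we have $\inf_{\omega(S)\ge w}I(S)=\Theta\big((1+N/\ln(1/w))^{p/2}\big)$.*

Reducing the focus on the top changes the exponent of $N$ from $1$ to $p$. Using the density and the other test answers halves this exponent. No metric with a polynomially small ceiling reduces it further.

## 6 Artificial benchmarks with equal answer numbers

The lower bounds above use queries with different numbers of answers. We now show that large inconsistency remains when every query has exactly $N$ answers. In the next theorem the models are randomized, and we average over their randomness.

**Theorem 6.1 (An Exact Tie).** *Let $0<\theta<1$ and let $D\ge N$ be an integer. On queries with exactly $N$ answers among $D+3N$ entities, there are models $A$ and $B$ whose test answers have the same distribution of filtered ranks, although*
$$\text{true MRR}(A)\ge\theta,\qquad\text{true MRR}(B)\le\theta\,M_N((1-\theta)\beta)+1/D.$$

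The example in Section 1 takes $\theta=\beta=1/2$, $N=100$ and $D$ large. The tie holds for all functions of the filtered rank at once, including PROBE with uniform weights. Checking several such metrics against each other cannot expose it.

For general metrics, the square-root barrier survives up to logarithms.

**Theorem 6.2 (Lower Bound with Equal Answer Numbers).** *Restrict Definition 3.3 to queries with exactly $N\ge2$ answers. There is $c>0$, depending only on $\alpha$, such that every metric with ceiling $w>0$ has inconsistency factor at least $c\sqrt{N/\ln(N/w)}\,/\ln N$.*

## 7 Conclusion and future work

Under independently missing facts, the room for improving MRR depends on what is known about the density. With no knowledge, MRR has exactly the optimal inconsistency factor. An interval allows a gain of one logarithm. Exact knowledge allows a square-root improvement in both degradation and inconsistency.

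Some questions remain. We have not determined the leading constant in Corollary 4.3. Our bounds are worst-case, and we have not tested the new metrics on trained models. The results also do not cover correlated missing facts, signed scores, scores that use entity features, or evaluators that combine queries other than by averaging.

## A Appendix

### A.1 Proof

Sections A.1.1, A.1.2, A.1.5 and A.1.6 are written for $T=T_p$ with any fixed $p\in(0,1]$, so they also prove Theorem 5.1. Elsewhere $p=1$. We set $R(\emptyset)=T(\emptyset)=0$.

An answer has *type* $(a,b)$ if $a$ false entities and $b$ answers precede it. Its position is $a+b+1$ and its true filtered rank is $1+a$. Along a ranking, $b=0,1,\dots$ and $a$ is nondecreasing. When $S$ is a sum of scores, $R(x)$ is the sum over all answers of the expected score, given that the answer is observed.

#### A.1.1 Lemma 4.1

Suppose $L>0$ and $U<\infty$. If $B$ reports at least as much as $A$, then $L\cdot\text{true}(A)\le U\cdot\text{true}(B)$. Hence $I\le U/L$.

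For the converse, take rankings $x,x'$ with $R(x')>0$, and positive integers $n,n'$ with $n'R(x')>nR(x)$. Form a benchmark of $n$ queries with $|x|$ answers and $n'$ queries with $|x'|$ answers. Model $A$ uses $x$ on the first group, and $B$ uses $x'$ on the second. On its other group, each model puts all answers beyond position $D$.

As $D\to\infty$, these distant answers contribute $o(1)$ to both $R$ and $T$. So $B$ eventually reports more than $A$, and the ratio of true values tends to $nT(x)/(n'T(x'))$. Let $n/n'$ increase to $R(x')/R(x)$ and take the supremum over $x,x'$. This gives $I\ge U/L$. Finally, $L\le\omega$ because $T([N])=N$. ∎

#### A.1.2 Theorem 4.1

Let $v_b=\mathbb E(1+\mathrm{Bin}(b,\beta))^{-p}$. The ceiling of $p$-MRR is $M=\frac1N\sum_{b<N}v_b$.

For a ranking-based metric, the ranking $x=\{r\}$ shows that $g(r)\le Ur^{-p}$. Hence $\omega\le UM$, and Lemma 4.1 gives $I\ge1/M$.

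For $p$-MRR itself, $U=1$, since $r_y\ge r_x$ with equality on singletons. An answer of type $(a,b)$ has expected score at least $(1+a)^{-p}v_b$, because $1+a+z\le(1+a)(1+z)$. Let $u_b=(1+a)^{-p}$ for this answer, and let $u_b=0$ for $|x|\le b<N$. Both $(u_b)$ and $(v_b)$ are nonincreasing, so Chebyshev's sum inequality gives
$$R(x)\ge\sum_{b<N}u_bv_b\ge M\,T(x).$$
Thus $L=M$ and $I=1/M$.

For $p<1$, Jensen's inequality gives $(1+\beta b)^{-p}\le v_b\le(\beta(b+1))^{-p}$. Therefore $M\sim(\beta N)^{-p}/(1-p)$. ∎

#### A.1.3 Lemma 4.2

Let $x$ contain each element of $[N]$ independently with probability $\theta=\alpha'/\alpha$. Then $\mathbb E\,T(x)=\theta NM_N(1-\theta)$. Observing $x$ at density $\alpha$ gives the same law of $y$ as observing $[N]$ at density $\alpha'$. Hence
$$\alpha'N\omega_{\alpha'}=\alpha\,\mathbb E R_\alpha(x)\le\alpha U_\alpha\,\theta NM_N(1-\theta).\qquad∎$$

#### A.1.4 Theorem 4.2 and Corollary 4.1

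**Lower bound.** Let $D$ be the supremum in (1). We may assume that it is finite. Write $M=M_N(1-e^{-\Delta/m})$. Let $L_l,U_l,\omega_l$ refer to the density $\alpha_2e^{-l\Delta/m}$, for $l=0,\dots,m$. Lemmas 4.1 and 4.2 give
$$L_{l+1}\le\omega_{l+1}\le MU_l\le DML_l.$$
The ranking $\{1\}$ has the same ratio $R/T=S(\{1\})$ at every density. Therefore
$$0<L_0\le S(\{1\})\le U_m\le DL_m\le D(DM)^mL_0,$$
which proves (1).

Now take $m=\lceil\ln N\rceil$. Since $M\ge1/N$, we have $M^{1/(m+1)}\ge1/e$. Thus
$$D\ge\frac1{eM}\ge\frac{(1-e^{-\Delta/m})N}{eH_N}=(1+o(1))\frac{\Delta N}{e\ln^2N}.$$

**Construction.** For large $N$, put
$$m=\lceil\ln N\rceil,\qquad k=\lfloor\ln(N/m^7)/\Delta\rfloor,\qquad\varepsilon=\alpha_2^km^5/N.$$
Then $k\sim(\ln N)/\Delta$ and $\varepsilon\le\alpha_1^k/m^2$. A test answer at position $i$, with $j$ test answers above it, receives one half of
$$\frac\varepsilon i+\frac{\mathbf 1\{i>m^2\}}{i}\cdot\frac{\binom jk}{\binom{i-1}k}.$$
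This defines a metric. We drop the factor one half, which does not affect $I$. For type $(a,b)$, the displayed score has expectation
$$\frac\varepsilon{a+b+1}+\alpha^k\,\frac{\mathbf 1\{a+b+1>m^2\}}{a+b+1}\cdot\frac{\binom bk}{\binom{a+b}k}.\tag{3}$$
All estimates below are uniform over $\alpha\in[\alpha_1,\alpha_2]$.

*Bound on $U_\alpha$.* When the indicator is one, put $v=a/(a+b)$. The ratio of binomial coefficients is at most $(1-v)^k$, and $(1+a)/(a+b+1)\le v+m^{-2}$. Since $v(1-v)^k\le1/(ek)$, multiplying (3) by $1+a$ gives
$$U_\alpha\le\varepsilon+\alpha^k\Big(\frac1{ek}+\frac1{m^2}\Big)=(1+o(1))\frac{\alpha^k}{ek}.$$

*Bound on $L_\alpha$.* Put $\rho=\alpha^k(\ln N)/N$. We use two facts.

- (F1) If $b\le3m^3(1+a)$, the first term of (3) is at least $\varepsilon/(4m^3(1+a))\ge\rho/(1+a)$.
- (F2) If $b\ge m^2(1+a)$, the second term is at least $(1-o(1))\alpha^k/b$. Indeed, the ratio of binomial coefficients is at least $1-ka/(b-k)=1-O(1/m)$, and $a+b+1\le b(1+m^{-2})$.

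Every answer satisfies at least one of these two conditions. If $1+a\ge m$, then $\alpha^k/N\ge\rho/(1+a)$. So in either case such an answer contributes at least $(1-o(1))\rho/(1+a)$.

The answers with $1+a<m$ form an initial segment $b=0,\dots,n-1$, and they contribute at most $n$ to $T$. If $n\le3m^3$, (F1) applies to all of them. Otherwise (F2) applies for $m^3\le b<n$, and their total is at least
$$(1-o(1))\alpha^k\ln\frac n{m^3}\ge(1-o(1))\alpha^k\,\frac nN\ln\frac N{m^3}=(1-o(1))\rho n.$$
Here we used that $\ln(u/m^3)/u$ decreases for $u\ge3m^3$.

Hence $L_\alpha\ge(1-o(1))\rho$, and $I_\alpha\le(1+o(1))N/(ek\ln N)$. This proves the theorem. By (3), the ceiling of this metric is at most $(\varepsilon+\alpha^k)H_N/N=o(\ln N/N)$.

**Corollary 4.1.** In (1), let $\alpha_1\to0$ and then $m\to\infty$. The bound tends to $1/M_N(1)=N/H_N$. For MRR, $I_\alpha=1/M_N(\beta)\le1/M_N(1)$ at every density. ∎

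#### A.1.5 Theorem 4.3 and Corollary 4.2

**The profile.** Let
$$c=\int_0^1(u^{-p}-1)^{-1/2}du=\tfrac1p\,\mathrm B\big(\tfrac1p+\tfrac12,\tfrac12\big).$$
Let $\varphi:[0,1]\to[0,1]$ be the inverse of $v\mapsto c^{-1}\int_0^v(u^{-p}-1)^{-1/2}du$. Then $\varphi(0)=0$, and $\varphi'=c\sqrt{\varphi^{-p}-1}$ decreases to $\varphi'(1)=0$. Substituting $u=\varphi^p$ gives
$$J:=\int_0^1\varphi^{-p}=\frac{\mathrm B(\frac1p-\frac12,\frac12)}{\mathrm B(\frac1p+\frac12,\frac12)}=\frac2{2-p},\qquad K^2:=\int_0^1\varphi'^2=c^2(J-1)=\frac{c^2p}{2-p}.$$
It follows that
$$-\varphi''=\frac{K^2}J\,\varphi^{-p-1},\qquad C_p=J\Big(\frac{eK}p\Big)^p.\tag{4}$$
For $p=1$, we have $J=2$ and $K=\pi/2$.

**Lower bound.** Scaling $S$ down, we may assume $\omega(S)=w$. All $o(1)$ terms in this part tend to zero with $\mu$, uniformly in $N$, $w$ and $S$. Define
$$t=\frac{2s+1}p-1,\qquad\Lambda=\frac p{K\mu},\qquad A(\tau)=\max\{\Lambda\varphi(\tau)-1,0\},\qquad q_i=A\Big(\frac iN\Big)-A\Big(\frac{i-1}N\Big).$$
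By (2), we have $\Lambda\to\infty$ and
$$\frac st\le\frac p2,\qquad\frac{(t+1)\kappa K^2\Lambda^2}N=p.\tag{5}$$
Where $A>0$ we have $\varphi>1/\Lambda$, so $A'\le c\Lambda^{1+p/2}$. With (5), this gives $(t+1)\max_iq_i=O(\Lambda^{p/2-1})=o(1)$. The Cauchy–Schwarz inequality gives $\sum_iq_i^2\le K^2\Lambda^2/N$.

Form a random ranking $x$ by omitting each $i\in[N]$ independently with probability $q_i$.

*Its reported value is large.* Let $Q$ be the resulting law of $y$, and let $P$ be the law of $y$ for the perfect ranking. Under $Q$, positions are observed independently with probabilities $\alpha(1-q_i)$. Thus
$$\mathbb E_P(P/Q)^t=\prod_iF(q_i),\qquad F(q)=\alpha(1-q)^{-t}+\beta(1+\kappa q)^{-t}.$$
We have $F(0)=1$ and $F'(0)=0$. Since $\alpha+\beta\kappa^2=\kappa$, we also have $F''(q)\le t(t+1)\kappa(1-q)^{-t-2}$. Taylor's theorem and (5) give
$$\ln\mathbb E_P(P/Q)^t\le(1+o(1))\frac{t(t+1)\kappa}2\sum_iq_i^2\le(1+o(1))\frac{tp}2.$$
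The function $f=S/N$ takes values in $[0,1]$, and $\mathbb E_Pf=\alpha w=e^{-s}$. Hölder's inequality and $f^{1+1/t}\le f$ give
$$(\mathbb E_Pf)^{t+1}\le(\mathbb E_Qf)^t\ \mathbb E_P(P/Q)^t.$$
Hence $\mathbb E_Qf\ge\alpha w\,e^{-s/t-p/2-o(1)}$, and so
$$\mathbb E R(x)\ge wNe^{-p-o(1)}.\tag{6}$$

*Its true value is small.* For each position $i\le N$,
$$\mathbb E\frac1{r_x(i)}=\int_0^1\prod_{l<i}(1-q_lu)\,du\le\frac1{\max\{1,A((i-1)/N)\}}.$$
By Jensen's inequality and the monotonicity of $A$,
$$\mathbb E\,T(x)\le1+N\int_0^1\max\{1,A\}^{-p}.$$
We have $\max\{1,A\}\ge\Lambda\varphi/2$, and $\max\{1,A\}/\Lambda\to\varphi$ pointwise. By dominated convergence, the integral is $(J+o(1))\Lambda^{-p}$. Also $\Lambda^p/N\to0$, because $N\ge\kappa/\mu^2$. Therefore $\mathbb E\,T(x)\le(J+o(1))N\Lambda^{-p}$.

Combining this with (6) and $\mathbb ER(x)\le U\,\mathbb E\,T(x)$ yields
$$U\ge(1-o(1))\frac{w\Lambda^p}{e^pJ}=(1-o(1))\frac w{C_p\mu^p}.$$

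**Construction.** Now also $w\to0$, so $s\to\infty$. Fix $\eta\in(0,1/2)$. For $i\in[N]$, set
$$\lambda_i=\frac{(1-\eta)\mu}K\,\varphi'\big(\max\{i/N,\eta\}\big).$$
These weights are nonincreasing, with $\lambda_1=o(1)$ and $\lambda_N=0$. Since $\varphi'$ decreases, $\sum_i\lambda_i^2\le(1-\eta)^2\mu^2N$. Define
$$Z(y)=\prod_{i\in[N]\cap y}(1+\lambda_i/\kappa)\prod_{i\in[N]\setminus y}(1-\lambda_i).$$
Let $S(y)=(1+\eta)\alpha wN\,Z(y)$ if this number is at most $|y\cap[N]|$, and let $S(y)=0$ otherwise. Then $0\le S(y)\le|y|$, and $S(y)=0$ whenever $y\cap[N]=\emptyset$.

*The ceiling.* Under the tilted law $\tilde P=ZP$, positions are observed independently with probabilities $\alpha+\beta\lambda_i$. The mean of $\ln Z$ under $\tilde P$ is a sum of Bernoulli relative entropies. It equals
$$(1+o(1))\sum_i\frac{\lambda_i^2}{2\kappa}\le\big((1-\eta)^2+o(1)\big)s.$$
The variance of $\ln Z$ is $O(\sum_i\lambda_i^2)=O(s)$. By Chebyshev's inequality, with $\tilde P$-probability $1-o(1)$ we have both $\ln Z\le(1-\eta)s$ and $|y|\ge\alpha N/2$. On this event, $(1+\eta)\alpha wNZ\le2Ne^{-\eta s}\le|y|$ once $s$ is large, so no truncation occurs. Hence $\omega(S)\ge(1+\eta)(1-o(1))w\ge w$ eventually.

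*The overstatement.* Fix any ranking $x$. The $i$-th factor of $Z$ has mean $1$ if $i\in x$, and it equals $1-\lambda_i$ otherwise. Put $V=\lambda_1+\sum_{i\in[N]\setminus x}\lambda_i$. Then
$$R(x)\le(1+\eta)\,wN\,e^{\lambda_1-V}.\tag{7}$$
Let $n_i=1+|[i]\setminus x|$ and $d_i=\lambda_i-\lambda_{i+1}$ for $i<N$. Summation by parts gives $\sum_id_in_i=V$. For $i\in x$ we have $n_i=r_x(i)$, while the values $n_i$ with $i\notin x$ are distinct. Thus
$$\sum_in_i^{-p}\le T(x)+H,\qquad H:=\sum_{l\le N}l^{-p}\le N^{1-p}(1+\ln N).$$
Hölder's inequality now gives
$$V^p\,(T(x)+H)\ge G:=\Big(\sum_id_i^{p/(1+p)}\Big)^{1+p}.\tag{8}$$
For $i\ge\eta N$, (4) and the mean value theorem give $d_i=\frac{(1-\eta)\mu K}{JN}\varphi(\tau_i)^{-p-1}$ for some $\tau_i\in[i/N,(i+1)/N]$. With $J_\eta=\int_\eta^1\varphi^{-p}$, convergence of Riemann sums yields
$$G\ge(1-o(1))\,N\Big(\frac{(1-\eta)\mu K}J\Big)^pJ_\eta^{1+p}.\tag{9}$$

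Suppose first that $T(x)\ge H/\eta$. Combining (7)–(9) with $e^{-V}\le(p/(eV))^p$ gives
$$\frac{R(x)}{T(x)}\le(1+o(1))\,\frac{(1+\eta)^2}{(1-\eta)^p}\Big(\frac J{J_\eta}\Big)^{1+p}\frac w{C_p\mu^p}.\tag{10}$$

Suppose instead that $T(x)<H/\eta$. Since $\mu\ge\sqrt{\kappa/N}$, (8) and (9) give $V^p=\Omega(N^{p/2}/\ln N)$. So $V\ge N^{1/3}$ for large $N$. If $x\cap[N]=\emptyset$, then $R(x)=0$. Otherwise $T(x)\ge1/N$, and (7) gives $R(x)/T(x)=o(w)$.

Thus (10) holds uniformly over all rankings. Letting $\eta\to0$ proves the theorem.

**Corollary 4.2.** Let $w_0=C_p(p\kappa\ln N/N)^{p/2}$ and fix $\delta\in(0,1)$. For $w=(1\pm\delta)w_0$ we have $\mu^2\sim p\kappa\ln N/N$, so $U^*(N,w)\to1\pm\delta$. For large $N$, some conservative metric therefore reaches $(1-\delta)w_0$, and none reaches $(1+\delta)w_0$. ∎

#### A.1.6 Theorem 4.4 and Corollary 4.3

Let $\nu$ be the law of $1-e^{-\xi}$, where $\xi$ has the gamma distribution with shape $p$ and rate $1$. Then $\int(1-\lambda)^a\,d\nu=(1+a)^{-p}$. Put $v=\nu([0,\lambda_0])$, and use the score
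$$\min\Big\{1,\ \frac{2w}v\int(1-\lambda)^{r-1}(1+\lambda/\kappa)^j\,d\nu(\lambda)\Big\}.$$
For $p=1$, $\nu$ is uniform and $v=\lambda_0$, so this is the stated score. In general, $v\ge\mathbb P(\xi\le\lambda_0)\ge\lambda_0^p/e$. The score tends to zero as $r\to\infty$ with $j<N$, so it defines a metric.

For an answer of type $(a,b)$, the integrand is $(1-\lambda)^aZ_\lambda$. Here $Z_\lambda$ has one independent factor for each of the $b$ answers above it, equal to $1+\lambda/\kappa$ if that answer is observed and to $1-\lambda$ otherwise. Direct calculation gives
$$\mathbb EZ_\lambda=1,\qquad\mathbb EZ_\lambda Z_{\lambda'}=(1+\lambda\lambda'/\kappa)^b.$$
By the first identity, the expected score is at most $(2w/v)(1+a)^{-p}$.

For the lower bound, let
$$X=\frac{2w}v\int_{[0,\lambda_0]}(1-\lambda)^aZ_\lambda\,d\nu.$$
Since $(1-\lambda)^a$ is nonincreasing, its $\nu$-average over $[0,\lambda_0]$ is at least its overall average. Thus $2w(1+a)^{-p}\le\mathbb EX\le2w$. By the second identity,
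$$\mathbb EX^2\le e^{N\lambda_0^2/\kappa}(\mathbb EX)^2\le(\mathbb EX)^2/w\le2\,\mathbb EX.$$
The score is at least $\min\{1,X\}\ge X-X^2/4$. Its expectation is therefore at least $\mathbb EX/2\ge w(1+a)^{-p}$. Summing over answers gives $wT\le R\le(2w/v)T$, and hence $I\le2/v$.

**Corollary 4.3.** For $w\le1/2$, we have $\mu^2=\Theta(\ln(1/w)/N)$. The upper bound follows from $I\le2e\lambda_0^{-p}$.

For the lower bound, scale $S$ to have ceiling $w$, which leaves $I$ unchanged. By Lemma 4.1 and Section A.1.5, there is $\mu_0>0$ such that $I\ge1/(2C_p\mu^p)$ whenever $\mu\le\mu_0$. For $\mu>\mu_0$, the trivial bound $I\ge1$ suffices. ∎

#### A.1.7 Theorem 6.1

Write $u=\alpha+\beta z$. For an observed answer of type $(a,b)$, the filtered rank minus one has generating function $z^au^b$. It suffices to make $\mathbb E\sum z^au^b$, summed over all answers, equal for the two models. Each model builds a head and a tail.

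*Heads.* With probability $\theta$, model $A$ puts all $N$ answers on top. Otherwise its head is empty. The contribution is $\theta\sum_{l<N}u^l$.

Model $B$ takes $N$ independent steps. At each step it appends an answer with probability $\theta$, a false entity with probability $(1-\theta)\beta$, and nothing with probability $(1-\theta)\alpha$. Step $l+1$ contributes
$$\theta\big(\theta u+(1-\theta)\beta z+(1-\theta)\alpha\big)^l=\theta u^l.$$
So the heads contribute equally.

*Tails.* Both models use the same rule. If the head contains $n$ answers, choose a uniform subset $\{\sigma_n<\dots<\sigma_{N-1}\}$ of $\{D+1,\dots,D+N\}$. Independently, draw Bernoulli($\beta$) variables $\xi_1,\dots,\xi_{N-1}$. For $n\le b<N$, put $a_b=\sigma_b+\sum_{l>b}\xi_l$ false entities above answer $b$.

The sequence $a_b$ is nondecreasing and exceeds $D$, so it extends the head. All positions are at most $D+3N$. The tail contributes
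$$\mathbb E\sum_{b\ge n}z^{\sigma_b}u^{N-1-b}u^b=\Big(1-\frac{\mathbb En}N\Big)u^{N-1}\sum_{\sigma=D+1}^{D+N}z^\sigma.$$
Since $\mathbb En=\theta N$ for both models, the tails also contribute equally.

The true MRR of $A$ is at least $\theta$. In $B$, an answer appended at step $l+1$ has $\mathrm{Bin}(l,(1-\theta)\beta)$ false entities above it. So the head of $B$ contributes $\theta M_N((1-\theta)\beta)$ to its true MRR, and the tail contributes at most $1/D$. ∎

#### A.1.8 Theorem 6.2

The proof of Lemma 4.1 applies with $U$ and $L$ taken over $|x|=N$. Put $n=\lfloor N/2\rfloor$ and $n'=N-n$. Let $x_F$ be the union of a uniform $(n-F)$-subset of $[n]$ and an independent uniform $(n'+F)$-subset of $\{N^2+1,\dots,N^2+N\}$.

Let $\rho=\mathbb ER(x_0)/N$. Since $T(x_0)\ge N/3$, we have $L\le3\rho$. Also $U\ge w$. If $\rho<w/N$, then $I\ge N/3$ and we are done.

Otherwise put $d=\sqrt{N\ln(8N/(\alpha w))}$. If $d>\beta n/4$, the claim follows from $I\ge1$ for small $c$. So assume $d\le\beta n/4$, and set $F=\lfloor\beta n/d\rfloor$. Then $4\le F\le d$.

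Given the numbers $j,j'$ of test answers in the two blocks, $y$ is uniform under both $x_0$ and $x_F$. The ratio of its probability under $x_F$ to its probability under $x_0$ is
$$\prod_{l=0}^{F-1}\frac{n-j-l}{\beta(n-l)}\ \prod_{l=1}^F\frac{\beta(n'+l)}{n'+l-j'}.$$
If $|j-\alpha n|\le d$ and $|j'-\alpha n'|\le d$, every factor is at least $1-2d/(\beta n)\ge e^{-4d/(\beta n)}$. The ratio is then at least $e^{-8}$.

By Hoeffding's inequality, these two conditions fail under $x_0$ with probability at most $4e^{-2d^2/N}\le\alpha\rho/2$. Since $0\le S\le N$, it follows that $\mathbb ER(x_F)\ge e^{-8}\rho N/2$.

The $F$ false entities divide $[n]$ into $F+1$ gaps of equal expected size, and the second block contributes at most $1$ to $T$. Hence
$$\mathbb E\,T(x_F)\le\frac{nH_{F+1}}{F+1}+1=O\Big(\frac{N\ln N}F\Big).$$
Therefore $U=\Omega(\rho F/\ln N)$, and $I=U/L=\Omega(F/\ln N)$. Since $F=\Omega\big(\sqrt{N/\ln(N/w)}\big)$, the theorem follows. ∎
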